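\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\MILL}{\ensuremath{\mathsf{MILL}}\xspace}
\newcommand{\HMILL}{\ensuremath{\mathsf{H\mbox{-}MILL}}\xspace}
\newcommand{\PCMILL}{\ensuremath{\mathsf{PCMILL}}\xspace}
\newcommand{\RSBIAT}{\ensuremath{\mathsf{RSBIAT}}\xspace}
\newcommand{\SRSBIAT}{\ensuremath{\mathsf{SRSBIAT}}\xspace}
\newcommand{\lo}{\multimap}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathsf{E}_a}
\newcommand{\seq}{\Rightarrow}
\newcommand{\hil}{\vdash_{\mathsf{H}}}
\newcommand{\ext}[1]{\lVert #1\rVert}
\newcommand{\pr}[1]{\lvert #1\rvert}
\newcommand{\rul}[3]{\dfrac{#1}{#2}\;\mbox{\footnotesize #3}}

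\begin{document}

\title{Completeness and cut elimination from one model\\ for a non-normal modal Linear Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logic \MILL of Porello and Troquard adds a minimal non-normal modality to
the fragment of intuitionistic Linear Logic with $\one$, $\otimes$, $\with$
and $\lo$. Their main result is that its Hilbert system and its sequent
calculus are sound and complete for modal Kripke resource models, with cut
elimination and proof search in PSPACE. We give a short, self-contained proof.
One context is placed above another when it can replace it in every cut-free
derivable sequent. This defines a modal Kripke resource model, and one
induction on formulas then yields completeness and cut elimination together.
No cut reduction, phase space or inversion lemma is needed. The same model
gives both results for the partially commutative sequent calculus. It also
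gives completeness, with cut, for the two sequent calculi of
bringing-it-about.
\end{abstract}

\section{Introduction}

Linear Logic~\cite{Girard} keeps count of the resources spent in a deduction.
Non-normal modal logics~\cite{Chellas} describe notions, such as agency, that
respect logical equivalence but need not respect logical consequence. Porello
and Troquard~\cite{PT} combined the two in a logic \MILL, whose connectives
are $\one$, $\otimes$, $\with$, $\lo$ and $\Box$. They interpret it in
preordered monoids, in the tradition of Urquhart~\cite{Urquhart}, equipped
with a neighbourhood function. Their main result is that four properties of a
sequent coincide: validity, deducibility in a Hilbert system, derivability in
a sequent calculus, and derivability without cut. A PSPACE bound follows.

Their proof has two independent main parts. Cut elimination is a double
induction on the rank and the level of cuts, adapted from~\cite{Troelstra}.
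Completeness uses a canonical model in which $\Gamma\geq\Delta$ means that
$\Gamma$ derives the tensor product of $\Delta$. There cut is used already to
see that $\geq$ is transitive, and the propositional cases of the truth lemma
are taken from Kamide~\cite{Kamide}.

The standard way to avoid cut reductions is Okada's semantic
method~\cite{Okada}; see~\cite[Section~2]{SGS} for a recent account. It works
in phase spaces, where $\one$ and $\otimes$ are interpreted through an
additional closure operator. It therefore does not by itself give completeness
for Kripke resource models. Extending it to $\Box$ and combining it with a
canonical or Lindenbaum model would leave two semantics, two soundness
theorems and two truth lemmas.

\medskip
We need one of each. We keep the worlds of the canonical model and change its
order:
\begin{quote}
$\Gamma\geq\Delta$ when $\Gamma$ can replace $\Delta$ in the antecedent of
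every cut-free derivable sequent.
\end{quote}
The conditions on models now hold without appeal to any rule of the calculus.
Each left rule becomes an inequality between worlds, so heredity does the work
of the closure operator. In the truth lemma, the case of a connective uses
only the rules for that connective, and cut is never used. So the separate
proof of cut elimination disappears, as does the translation of the Hilbert
system into the sequent calculus.

\medskip
Several ingredients come from earlier work. The form of our truth lemma is
Okada's~\cite{Okada}; see Galatos and Ono~\cite{GO} for an algebraic
development. Replacement of contexts is the \emph{logical preorder} that Deng,
Cervesato and Simmons~\cite{DCS} compare with preorders on processes. Models
made of order-closed subsets of a monoid are classical; Buszkowski~\cite{Busz},
for instance, uses them to obtain finite models. Reading normal forms off a
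model made of contexts is the idea of normalisation by evaluation, applied to
the Lambek calculus in~\cite{Veltri}. Closest in spirit, Bernardy and
Abel~\cite{BA} obtain normalisation from a resource semantics for a linear
$\lambda$-calculus. Their modalities are functorial, hence monotone, which
$\Box$ need not be. Our contribution is to observe that the cut-free logical
preorder, with a suitable neighbourhood function, supports Okada's lemma
inside the very models of~\cite{PT}. The arguments about the Hilbert system
are standard~\cite{Avron,Troelstra}. We include them so that no proof below
depends on a cited result.

\medskip\noindent\textbf{Outline.}~
Section~\ref{sec:models} recalls the semantics and Section~\ref{sec:hilbert}
proves the Hilbert system sound. Section~\ref{sec:sequent} contains the new
argument (Definition~\ref{def:canon}, Lemmas~\ref{lem:model}
and~\ref{lem:truth}) and completes the proof of the main result,
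Theorem~\ref{thm:main}. Sections~\ref{sec:nc} and~\ref{sec:biat} reuse the
model for the other sequent calculi of~\cite{PT}.

\section{\MILL and its resource models}
\label{sec:models}

Formulas are built from atoms $p$ by the grammar
\[
A ::= \one \mid p \mid A\otimes A \mid A\with A \mid A\lo A \mid \Box A .
\]
A \emph{context} $\Gamma,\Delta,\Sigma$ is a finite multiset of formulas. A
comma denotes multiset union, and a formula is identified with the context
that contains just that formula.

In a preorder $(M,\geq)$, put
$X^\uparrow=\{m\mid m\geq x\text{ for some }x\in X\}$. We call $X$ an
\emph{up-set} if $X=X^\uparrow$.

\begin{definition}[\cite{PT}]
A \emph{modal Kripke resource model}, or \emph{model}, is a structure
$(M,e,\circ,\geq,N,V)$ where:
\begin{itemize}
\item $(M,e,\circ)$ is a commutative monoid and $\geq$ is a preorder on $M$;
\item $m\geq n$ and $m'\geq n'$ imply $m\circ m'\geq n\circ n'$
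(\emph{bifunctoriality});
\item $V$ assigns an up-set to each atom;
\item $N:M\to\mathcal{P}(\mathcal{P}(M))$, and $n\geq m$ implies
$N(m)\subseteq N(n)$.
\end{itemize}
\end{definition}

Write $I=\{e\}^\uparrow$ and
$X\cdot Y=\{x\circ y\mid x\in X,\ y\in Y\}^\uparrow$. The set $\ext{A}$ of
worlds at which $A$ holds is given by
\begin{align*}
\ext{p}&=V(p), & \ext{A\otimes B}&=\ext{A}\cdot\ext{B},\\
\ext{\one}&=I, & \ext{A\with B}&=\ext{A}\cap\ext{B},\\
\ext{\Box A}&=\{m\mid \ext{A}\in N(m)\}, &
\ext{A\lo B}&=\{m\mid \forall n\in\ext{A}:\ n\circ m\in\ext{B}\}.
\end{align*}

\begin{prop}\label{prop:basic}
In every model:
\begin{enumerate}
\item each $\ext{A}$ is an up-set (heredity);
\item the up-sets form a commutative monoid under $\cdot$, with unit $I$, and
$\cdot$ is monotone for inclusion;
\item $X\subseteq\ext{A\lo B}$ iff $\ext{A}\cdot X\subseteq\ext{B}$
(residuation).
\end{enumerate}
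\end{prop}
\begin{proof}
Item~1 is an induction on $A$. Atoms, $\one$, $\otimes$ and $\Box$ give
up-sets by definition, intersections of up-sets are up-sets, and the case of
$\lo$ follows from bifunctoriality. For item~2, bifunctoriality shows that
$I\cdot X=X^\uparrow$ and that both bracketings of $X\cdot Y\cdot Z$ equal
$\{x\circ y\circ z\mid x\in X,\ y\in Y,\ z\in Z\}^\uparrow$. Commutativity and
monotonicity are immediate. Item~3 holds because $\ext{B}$ is an up-set.
\end{proof}

\noindent\textbf{Notations.}~
A formula $A$ is \emph{true} in a model if $e\in\ext{A}$, equivalently if
$I\subseteq\ext{A}$. Let $\Gamma^*$ be the tensor product of the members of
$\Gamma$, with $\emptyset^*=\one$, and let $\ext{\Gamma}=\ext{\Gamma^*}$. We
write $\Gamma\models A$ if $\Gamma^*\lo A$ is true in every model. This says
that $\ext{\Gamma}\subseteq\ext{A}$ in every model.

\section{Hilbert system and soundness}
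\label{sec:hilbert}

\begin{table}[ht]
\centering
\framebox{\begin{tabular}{rl}
H1 & $A\lo A$\\
H2 & $(A\lo B)\lo((B\lo C)\lo(A\lo C))$\\
H3 & $(A\lo(B\lo C))\lo(B\lo(A\lo C))$\\
H4 & $A\lo(B\lo A\otimes B)$\\
H5 & $(A\lo(B\lo C))\lo(A\otimes B\lo C)$\\
H6 & $\one$\\
H7 & $\one\lo(A\lo A)$\\
H8 & $A\with B\lo A$\\
H9 & $A\with B\lo B$\\
H10 & $((A\lo B)\with(A\lo C))\lo(A\lo B\with C)$
\end{tabular}}
\caption{The axioms of \HMILL}\label{tab:hilbert}
\end{table}

\begin{definition}[\cite{PT}]
Deducibility in \HMILL, written $\Gamma\hil A$, is generated from the
assumptions $A\hil A$, and from $\hil A$ for the axioms $A$ of
Table~\ref{tab:hilbert}, by the rules
\begin{gather*}
\rul{\Gamma\hil A\qquad\Delta\hil A\lo B}{\Gamma,\Delta\hil B}{mp}
\qquad
\rul{\Gamma\hil A\qquad\Gamma\hil B}{\Gamma\hil A\with B}{adj}\\[1ex]
\rul{\hil A\lo B\qquad\hil B\lo A}{\hil\Box A\lo\Box B}{re}
\end{gather*}
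\end{definition}

\begin{theorem}[Deduction theorem]\label{thm:ded}
If $\Gamma,A\hil C$ then $\Gamma\hil A\lo C$.
\end{theorem}
\begin{proof}
By induction on the deduction. For an assumption use H1. Axioms and (re) do
not arise, as their contexts are empty. For (adj), apply the induction
hypothesis to both premises, then (adj), then (mp) with H10. For (mp) with
premises proving $B$ and $B\lo C$, the occurrence of $A$ comes from one
premise. The induction hypothesis discharges it there, giving $A\lo B$ or
$A\lo(B\lo C)$. Two uses of (mp), with H2 or H3 respectively and then with the
other premise, give $\Gamma\hil A\lo C$.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $\Gamma\hil A$ then $\Gamma\models A$.
\end{theorem}
\begin{proof}
Fix a model, and omit the bars $\ext{\ }$ in this proof. By residuation,
$D_1\lo(\cdots\lo(D_k\lo D))$ is true iff
$D_1\cdot\ldots\cdot D_k\subseteq D$. So H1, H4 and H6--H9 become trivial
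inclusions. Residuation also gives $A\cdot(A\lo B)\subseteq B$. Two uses of
this law prove each of
\begin{align*}
A\cdot(A\lo B)\cdot(B\lo C)&\subseteq C &&\text{(H2)},\\
B\cdot A\cdot(A\lo(B\lo C))&\subseteq C &&\text{(H3, H5)},\\
A\cdot((A\lo B)\cap(A\lo C))&\subseteq B\cap C &&\text{(H10)}.
\end{align*}
The premises of (mp) give
$\Gamma\cdot\Delta\subseteq A\cdot(A\lo B)\subseteq B$. Those of (adj) give
$\Gamma\subseteq A\cap B$. Those of (re) say that $A$ and $B$ hold at the same
worlds, and then so do $\Box A$ and $\Box B$.
\end{proof}

\section{Sequent calculus and cut-free completeness}
\label{sec:sequent}

Table~\ref{tab:seq} shows the calculus of~\cite{PT}. We write sequents as
$\Gamma\seq A$, keeping the turnstile for derivability.

\begin{table}[ht]
\[
\begin{array}{c@{\qquad}c}
\rul{}{A\seq A}{ax} &
\rul{\Gamma\seq A\quad\Sigma,A\seq C}{\Sigma,\Gamma\seq C}{cut}\\[3ex]
\rul{\Sigma\seq C}{\Sigma,\one\seq C}{$\one$L} &
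\rul{}{\seq\one}{$\one$R}\\[3ex]
\rul{\Sigma,A,B\seq C}{\Sigma,A\otimes B\seq C}{$\otimes$L} &
\rul{\Gamma\seq A\quad\Delta\seq B}{\Gamma,\Delta\seq A\otimes B}{$\otimes$R}\\[3ex]
\rul{\Sigma,A_i\seq C}{\Sigma,A_1\with A_2\seq C}{$\with$L ($i=1,2$)} &
\rul{\Gamma\seq A\quad\Gamma\seq B}{\Gamma\seq A\with B}{$\with$R}\\[3ex]
\rul{\Gamma\seq A\quad\Sigma,B\seq C}{\Sigma,\Gamma,A\lo B\seq C}{$\lo$L} &
\rul{\Gamma,A\seq B}{\Gamma\seq A\lo B}{$\lo$R}\\[3ex]
\multicolumn{2}{c}{\rul{A\seq B\quad B\seq A}{\Box A\seq\Box B}{$\Box$(re)}}
\end{array}
\]
\caption{The sequent rules of \MILL}\label{tab:seq}
\end{table}

\begin{prop}\label{prop:tohilbert}
If $\Gamma\seq A$ is derivable then $\Gamma\hil A$.
\end{prop}
\begin{proof}
We check that $\hil$ is closed under each rule. It has ax, $\one$R and
$\with$R by definition, and $\lo$R by Theorem~\ref{thm:ded}. Cut is $\lo$R
followed by (mp). The rules $\otimes$R and $\one$L follow from H4 and H7 by
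two uses of (mp). By (mp) we have $A\with B\hil A$ and $A\with B\hil B$ (from
H8 and H9), and $\Gamma,A\lo B\hil B$ whenever $\Gamma\hil A$. A cut then
gives $\with$L and $\lo$L. For $\otimes$L, use $\lo$R twice, then (mp) with H5
and with the assumption $A\otimes B$. For $\Box$(re), use $\lo$R on both
premises, then (re), then (mp) with the assumption $\Box A$.
\end{proof}

\begin{theorem}[Cut-free completeness]\label{thm:complete}
If $\Gamma\models A$ then $\Gamma\seq A$ is derivable without cut.
\end{theorem}

We build a model whose worlds are contexts. In it each formula holds at
itself, and holds only at contexts that derive it without cut. Write
$\Gamma\vdash A$ if $\Gamma\seq A$ has a cut-free derivation, and put
$\pr{A}=\{\Gamma\mid\Gamma\vdash A\}$. All we shall use about $\vdash$ is that
it is closed under the rules other than cut.

\begin{definition}\label{def:canon}
The monoid of $\mathcal{M}^c$ is the set of contexts under multiset union,
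with unit $\emptyset$. Put
\[
\Gamma\geq\Delta\quad\text{iff}\quad
\text{for all $\Sigma$ and $C$, if }\ \Sigma,\Delta\vdash C\ \text{ then }\
\Sigma,\Gamma\vdash C .
\]
Say that a formula $A$ \emph{names} an up-set $X$ if $A\in X\subseteq\pr{A}$.
Finally, put
\[
V(p)=\pr{p},\qquad
N(\Gamma)=\{X\mid \Gamma\geq\Box B\text{ for some $B$ that names $X$}\}.
\]
\end{definition}

\begin{lemma}\label{lem:model}
$\mathcal{M}^c$ is a model, and each $\pr{A}$ is an up-set.
\end{lemma}
\begin{proof}
The relation $\geq$ is reflexive and transitive because implication is. If
$\Gamma\geq\Delta$ and $\Gamma'\geq\Delta'$, then
$\Sigma,\Delta,\Delta'\vdash C$ gives $\Sigma,\Gamma,\Delta'\vdash C$ and then
$\Sigma,\Gamma,\Gamma'\vdash C$. This is bifunctoriality. Taking
$\Sigma=\emptyset$ shows that each $\pr{A}$, and so each $V(p)$, is an up-set.
The condition on $N$ follows from the transitivity of $\geq$.
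\end{proof}

\begin{lemma}[Truth lemma]\label{lem:truth}
In $\mathcal{M}^c$, every formula $A$ names $\ext{A}$, that is,
\[
A\in\ext{A}\subseteq\pr{A}.
\]
\end{lemma}
\begin{proof}
The left rules say exactly that
\begin{gather*}
\one\geq\emptyset,\qquad A\otimes B\geq(A,B),\qquad
A\with B\geq A,\qquad A\with B\geq B,\\
(\Gamma,A\lo B)\geq B\quad\text{whenever }\Gamma\vdash A .
\end{gather*}
We argue by induction on the formula. Recall that all sets $\ext{C}$ and
$\pr{C}$ are up-sets.

\smallskip\noindent\emph{Atoms.}
We have $\ext{p}=\pr{p}$, and this set contains $p$ by ax.

\smallskip\noindent\emph{Case $\one$.}
Since $\one\geq\emptyset$, we have $\one\in\ext{\one}$. By $\one$R,
$\emptyset\in\pr{\one}$, so
$\ext{\one}=\{\emptyset\}^\uparrow\subseteq\pr{\one}$.

\smallskip\noindent\emph{Case $A\otimes B$.}
We have $A\otimes B\geq(A,B)\in\ext{A}\cdot\ext{B}$. By $\otimes$R,
$\ext{A}\cdot\ext{B}\subseteq\pr{A}\cdot\pr{B}\subseteq\pr{A\otimes B}$.

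\smallskip\noindent\emph{Case $A\with B$.}
We have $A\with B\geq A\in\ext{A}$ and $A\with B\geq B\in\ext{B}$. By
$\with$R, $\ext{A}\cap\ext{B}\subseteq\pr{A}\cap\pr{B}\subseteq\pr{A\with B}$.

\smallskip\noindent\emph{Case $A\lo B$.}
If $\Gamma\in\ext{A}$, then $\Gamma\vdash A$, so
$(\Gamma,A\lo B)\geq B\in\ext{B}$. Hence $A\lo B\in\ext{A\lo B}$. If
$\Gamma\in\ext{A\lo B}$, then $A\in\ext{A}$ gives
$(\Gamma,A)\in\ext{B}\subseteq\pr{B}$. Hence $\Gamma\vdash A\lo B$ by $\lo$R.

\smallskip\noindent\emph{Case $\Box A$.}
Since $A$ names $\ext{A}$, we have $\ext{A}\in N(\Box A)$, that is,
$\Box A\in\ext{\Box A}$. If $\Gamma\in\ext{\Box A}$, then $\Gamma\geq\Box B$
for some $B$ that also names $\ext{A}$. Thus $B\in\ext{A}\subseteq\pr{A}$ and
$A\in\ext{A}\subseteq\pr{B}$, so $B\vdash A$ and $A\vdash B$. By $\Box$(re),
$\Gamma\geq\Box B\in\pr{\Box A}$, and hence $\Gamma\in\pr{\Box A}$.
\end{proof}

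\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\Gamma=A_1,\dots,A_k$, with $k\geq0$, and suppose $\Gamma\models A$. In
$\mathcal{M}^c$, Lemma~\ref{lem:truth} gives
\[
\Gamma\in\ext{A_1}\cdot\ldots\cdot\ext{A_k}=\ext{\Gamma}
\subseteq\ext{A}\subseteq\pr{A}.\qedhere
\]
\end{proof}

This closes a cycle of implications, which is the main result of~\cite{PT}.

\begin{theorem}\label{thm:main}
For every context $\Gamma$ and formula $A$ of \MILL, the following are
equivalent:
\begin{enumerate}
\item $\Gamma\seq A$ is derivable without cut;
\item $\Gamma\seq A$ is derivable;
\item $\Gamma\hil A$;
\item $\Gamma^*\lo A$ is true in every modal Kripke resource model.
\end{enumerate}
\end{theorem}
\begin{proof}
Item~1 trivially implies item~2. Proposition~\ref{prop:tohilbert} leads from 2
to~3, Theorem~\ref{thm:sound} from 3 to~4, and Theorem~\ref{thm:complete} from
4 to~1.
\end{proof}

\begin{corollary}
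Derivability in \MILL is decidable in polynomial space.
\end{corollary}
\begin{proof}
Search backwards, depth first, for a cut-free derivation, trying in turn each
rule, principal formula and splitting of the context. A rule other than cut
has at most two premises, each with fewer occurrences of atoms, constants and
connectives than its conclusion. So the recursion has linear depth. Each level
stores one sequent, no longer than the input, and the current choice.
\end{proof}

\section{Non-commutative connectives}
\label{sec:nc}

The calculus \PCMILL of~\cite{PT}, based on de Groote's~\cite{deGroote}, has
three more connectives $\odot$, $\backslash$ and $/$. Contexts are built with
a parallel composition `,' and a serial composition `;'. We identify contexts
up to the associativity of both, the commutativity of the first, and the
neutrality of $\emptyset$ for both. Cut and the left rules of
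Table~\ref{tab:seq} are understood to act inside any context $\Sigma[-]$ with
one hole. The further rules are:
\[
\begin{array}{c@{\qquad}c}
\rul{\Sigma[A;B]\seq C}{\Sigma[A\odot B]\seq C}{$\odot$L} &
\rul{\Gamma\seq A\quad\Delta\seq B}{\Gamma;\Delta\seq A\odot B}{$\odot$R}\\[3ex]
\rul{\Gamma\seq A\quad\Sigma[B]\seq C}{\Sigma[\Gamma;A\backslash B]\seq C}{$\backslash$L} &
\rul{A;\Gamma\seq B}{\Gamma\seq A\backslash B}{$\backslash$R}\\[3ex]
\rul{\Gamma\seq A\quad\Sigma[B]\seq C}{\Sigma[B/A;\Gamma]\seq C}{$/$L} &
\rul{\Gamma;A\seq B}{\Gamma\seq B/A}{$/$R}\\[3ex]
\multicolumn{2}{c}{\rul{\Sigma[\Gamma;\Delta]\seq C}{\Sigma[\Gamma,\Delta]\seq C}{ent}}
\end{array}
\]

A \emph{partially commutative model} has a second associative, bifunctorial
operation $\bullet$, with unit $e$, such that $m\circ n\geq m\bullet n$. Put
$X\odot Y=\{x\bullet y\mid x\in X,\ y\in Y\}^\uparrow$ and
$\ext{A\odot B}=\ext{A}\odot\ext{B}$. The clauses for $A\backslash B$ and
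$B/A$ are that of $A\lo B$, with $n\bullet m$ and $m\bullet n$ respectively in
place of $n\circ m$. Proposition~\ref{prop:basic} extends to the new
operations with the same proof, except for the commutativity of $\odot$. We
compute $\ext{\Gamma}$ by reading `,' as $\cdot$ and `;' as $\odot$. A sequent
$\Gamma\seq A$ is \emph{valid} in a model if $\ext{\Gamma}\subseteq\ext{A}$.

\begin{theorem}\label{thm:pc}
A sequent of \PCMILL is derivable iff it is derivable without cut, iff it is
valid in every partially commutative model.
\end{theorem}
\begin{proof}
\emph{Soundness.} The axioms are valid. The right rules preserve validity by
monotonicity and residuation, and $\Box$(re) does so as in
Theorem~\ref{thm:sound}. Every other rule passes from a sequent
$\Sigma[\Delta]\seq C$ to a sequent $\Sigma[\Delta']\seq C$, where
$\ext{\Delta'}\subseteq\ext{\Delta}$ provided that the other premise, if any,
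is valid. For the implications this inclusion comes from residuation, for ent
it comes from $m\circ n\geq m\bullet n$, and otherwise it is immediate.
Monotonicity then gives $\ext{\Sigma[\Delta']}\subseteq\ext{\Sigma[\Delta]}$.

\emph{Cut-free completeness.} In Definition~\ref{def:canon} use the new
contexts, let $\bullet$ be serial composition, and let $\Gamma\geq\Delta$ mean
that $\Sigma[\Delta]\vdash C$ always implies $\Sigma[\Gamma]\vdash C$. The
proof of Lemma~\ref{lem:model} applies to both compositions, and ent says that
$(\Gamma,\Delta)\geq(\Gamma;\Delta)$. The new left rules say that
$A\odot B\geq(A;B)$, and that $(\Gamma;A\backslash B)\geq B$ and
$(B/A;\Gamma)\geq B$ whenever $\Gamma\vdash A$. So in Lemma~\ref{lem:truth}
the case of $\odot$ is that of $\otimes$, and the cases of $\backslash$ and
$/$ are that of $\lo$, with a semicolon for the comma and the argument on the
appropriate side. Induction on $\Gamma$ now gives $\Gamma\in\ext{\Gamma}$. If
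$\Gamma\seq A$ is valid, then $\Gamma\in\ext{A}\subseteq\pr{A}$.
\end{proof}

\section{Logics of ``bringing-it-about''}
\label{sec:biat}

The calculus \RSBIAT of~\cite{PT} is \MILL with a designated atom $\bot$ and
one modality $\E$ for each agent $a$. Each $\E$ obeys the rule $\Box$(re) and
the following rules:
\[
\begin{array}{c@{\qquad}c}
\rul{\seq A}{\E A\seq\bot}{$\sim$nec} &
\rul{\Sigma,A\seq C}{\Sigma,\E A\seq C}{refl}\\[3ex]
\rul{\Gamma\seq\E A\quad\Delta\seq\E B}{\Gamma,\Delta\seq\E(A\otimes B)}{$\E\otimes$} &
\rul{\Gamma\seq\E A\quad\Gamma\seq\E B}{\Gamma\seq\E(A\with B)}{$\E\with$}
\end{array}
\]
Its models have one neighbourhood function $N_a$ for each agent. Whenever
$X\in N_a(m)$ and $Y\in N_a(n)$, they satisfy:
\begin{enumerate}
\item[(a)] if $e\in X$ then $m\in V(\bot)$;
\item[(b)] $m\in X$;
\item[(c)] $X\cdot Y\in N_a(m\circ n)$;
\item[(d)] if $m=n$ then $X\cap Y\in N_a(m)$.
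\end{enumerate}
The calculus \SRSBIAT extends \PCMILL in the same way, with refl acting inside
any $\Sigma[-]$. It also has a rule $\E\odot$, which infers
$\Gamma;\Delta\seq\E(A\odot B)$ from the premises of $\E\otimes$. Its models
are partially commutative and satisfy in addition:
\begin{enumerate}
\item[(e)] $X\odot Y\in N_a(m\bullet n)$.
\end{enumerate}

\begin{theorem}
The sequent calculi \RSBIAT and \SRSBIAT, with cut, are sound and complete for
their respective models.
\end{theorem}
\begin{proof}
\emph{Soundness.} The old rules are treated as in Theorem~\ref{thm:pc}.
Condition~(a) gives $\ext{\E A}\subseteq\ext{\bot}$ when $A$ is true, and (b)
gives $\ext{\E A}\subseteq\ext{A}$. With heredity, (c)--(e) give
$\ext{\E A\star\E B}\subseteq\ext{\E(A\star B)}$ for $\star$ equal to
$\otimes$, $\with$ and $\odot$. So the new rules preserve validity.

\emph{Completeness.} Build $\mathcal{M}^c$ as before, with one $N_a$ for each
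$\E$, but let $\vdash$ be derivability with cut. Lemmas~\ref{lem:model}
and~\ref{lem:truth} still hold, so only (a)--(e) need checking. By ax and cut,
$\Gamma\geq C$ is now equivalent to $\Gamma\vdash C$. Let $X\in N_a(\Gamma)$
and $Y\in N_a(\Delta)$. Choose names $A$ of $X$ and $B$ of $Y$ with
$\Gamma\vdash\E A$ and $\Delta\vdash\E B$. If $\emptyset\in X$, then
$\vdash A$, so $\Gamma\vdash\bot$ by $\sim$nec and cut. This is~(a). By refl,
$\Gamma\geq\E A\geq A\in X$, which gives~(b). The cases of $\otimes$, $\with$
and $\odot$ in the truth lemma use only that $A$ and $B$ name the two sets
involved. Hence $A\otimes B$ names $X\cdot Y$, $A\with B$ names $X\cap Y$, and
$A\odot B$ names $X\odot Y$. The rules $\E\otimes$, $\E\with$ and $\E\odot$
now give (c)--(e).
\end{proof}

\begin{remark}
Cut cannot be dropped here. For atoms $p$ and $q$, consider
\[
\E p,\ \E q\seq\E(\one\lo(p\otimes q)).
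\]
The formulas $p\otimes q$ and $\one\lo(p\otimes q)$ derive each other, so this
sequent follows by $\E\otimes$, $\Box$(re) and cut. Without cut, the only rule
that applies backwards is refl. After two such steps we reach
$p,q\seq\E(\one\lo(p\otimes q))$, which is the conclusion of no rule other
than cut. Thus the cut elimination theorem stated for \RSBIAT
in~\cite[Section~6.2]{PT} fails for the rules as given there. We make no claim
about the PSPACE bound for \RSBIAT that is deduced from it. The results on
\MILL are not affected.
\end{remark}

\section{Conclusion}

Once contexts are ordered by replacement in cut-free derivable sequents, the
completeness proof for \MILL also proves cut elimination. The argument rests
on the shape of the left rules. Each has exactly one premise that carries the
surrounding context, and so can be read as an inequality between two worlds.
The modality requires only that two names of one set derive each other. The
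left rule for additive disjunction, a connective absent from the logics
of~\cite{PT}, has two such premises, and our argument does not cover it.

\end{document}
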